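# A multishift conjugate gradient method with one backward error for all shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization leads to the systems

$$(\mathbf A^T\mathbf A+\sigma\mathbf I)\mathbf x^\sigma=\mathbf A^T\mathbf b$$

for $m$ values of $\sigma$. If they are solved with the singular value decomposition, all computed vectors agree, to working accuracy, with the exact solutions of one nearby problem. We show that, in the usual error model for matrix-vector products, CGLS, LSQR and their multishift versions lack this property, even if all other operations are exact. We then construct a multishift method that has it.

The method is mathematically equivalent to multishift CGLS, needs the same number of products per iteration, and stores $O(m)$ long vectors. Products and long vectors use the working precision $\varepsilon$, while $O(m^2)$ scalar operations per step use a higher precision. After $k$ products there is a single perturbation of $\mathbf A$ and $\mathbf b$, of relative size $O(k\varepsilon)$, whose exact Tikhonov solutions differ from the computed ones by a relative amount $O(\varepsilon)$. This holds for matrices of any rank and $0<\sigma\le\|\mathbf A\|^2$, provided that the iteration has converged, $k\varepsilon$ is small, and $\mathbf A^T\mathbf b$ is above rounding level. For the number of products needed we prove a bound of the usual order. The constants depend polynomially on the dimensions and on $m$, but not on $k$ or on the conditioning. We prove corresponding results for symmetric matrices, with poles away from the spectral interval, and for rational matrix functions.

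**Key words:** shifted systems, backward stability, Tikhonov regularization, Lanczos method, matrix functions, finite precision arithmetic

## 1 Introduction

Many computations require the solutions of the symmetric systems

$$(\mathbf A+\sigma\mathbf I)\mathbf x^\sigma=\mathbf b, \tag{1}$$

or of the damped least squares problems

$$(\mathbf A^T\mathbf A+\sigma\mathbf I)\mathbf x^\sigma=\mathbf A^T\mathbf b, \tag{2}$$

for shifts $\sigma_1,\dots,\sigma_m$. Multishift Krylov methods [8, 11] obtain all of them from one sequence of matrix-vector products and keep two vectors per shift. Van den Eshof and Sleijpen [7] asked whether such a method can be as accurate, in computer arithmetic, as a separate solve for each shift. They split the method into a Lanczos part and an inversion part, designed both with care, and supported the design by experiments and by an analysis for $\sigma=0$ and $\sigma\to\infty$.

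We ask for more, because the members of a family are seldom used one at a time. Rules for choosing a regularization parameter compare neighboring solutions. Rational approximations, such as those of the sign function in lattice quantum chromodynamics, add them with weights. If each solution has its own backward error, such a combination need not belong to any nearby problem.

We therefore call a method *backward stable for the family* (2) if there is one small perturbation $\mathbf E,\Delta\mathbf b$ such that, for all shifts, the computed $\mathbf x^\sigma$ satisfies

$$\|\mathbf x^\sigma-\tilde{\mathbf x}^\sigma\|\le C\varepsilon\|\tilde{\mathbf x}^\sigma\|,\qquad \big((\mathbf A+\mathbf E)^T(\mathbf A+\mathbf E)+\sigma\mathbf I\big)\tilde{\mathbf x}^\sigma=(\mathbf A+\mathbf E)^T(\mathbf b+\Delta\mathbf b). \tag{3}$$

Here $\varepsilon$ is the unit roundoff and $C$ does not involve a condition number. The singular value decomposition achieves this. Lanczos bidiagonalization with a fully orthogonalized basis also provides a single perturbation (cf. [18]), but it stores the whole basis.

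In this paper we show that (3) can be achieved with storage and work per step that do not grow with the number of steps. Let $0<\sigma_i\le\|\mathbf A\|^2$, and put

$$\kappa\equiv\frac{\|\mathbf A\|}{\sqrt{\min_i\sigma_i}},\qquad \omega\equiv\frac{\|\mathbf A\|\|\mathbf b\|}{\|\mathbf A^T\mathbf b\|}. \tag{4}$$

Theorem 7.2 shows that $k=\lceil1+3\kappa\log(\omega\kappa^2/\varepsilon)\rceil$ products give (3) with a perturbation of relative size $O(k\varepsilon)$, if $(k+\omega)\varepsilon$ is small. A computable test allows earlier termination. The method performs $O(m^2)$ scalar operations per step with $\log_2(\omega\kappa^2k^{3/2})$ additional bits. Extra precision alone does not explain the result: with inexact products, the classical methods can miss (3) by a factor proportional to $\kappa$ even when everything else is exact (Proposition 2.2).

The idea is to make the products *consistent*. We record the action of the matrix on the span of the vectors that the method still holds, and apply $\mathbf A$ only to directions orthogonal to that span. The recurrences themselves are the usual ones, and no global orthogonality of the Lanczos vectors is maintained.

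Earlier analyses of short recurrences give statements of a different kind. Bounds on the residual gap [1] concern one system at a time. The backward analyses of Greenbaum [9], Paige [15] and Chen [5] explain the computed tridiagonal matrix by a problem of larger dimension. For matrix functions, forward error bounds are known; see [13] and the references there.

Several of our ingredients have precedents. A Householder representation of a Krylov basis was used by Walker [19]. Short coordinate vectors in a small orthonormal basis appear in the two-level Arnoldi method [12], and selective use of higher precision appears in $s$-step methods [2]. The closest work is Lanczos with compression. Casulli and Simunec [4] use it for matrix functions. Casulli, Kressner and Shao [3] prove, for eigenvalue problems, that a reorthogonalized version returns an exact Krylov-like decomposition of a nearby matrix. Our Lemma 3.1(c) is a statement of that type. It does not by itself give (3): the residuals for the nearby matrix must also fall below the usual rounding level, by a further factor of the condition number, although that matrix changes in every step. To our knowledge, (3) has not previously been proved for a multishift method with limited storage.

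The paper is organized as follows. Section 2 gives the error model and the counterexample. Section 3 introduces consistent products, and Section 4 builds the method on them. The Lanczos part and the inversion part are analyzed in Sections 5 and 6. Section 7 contains the main theorems.

## 2 Classical methods and families of systems

Bold symbols denote *long* objects, of dimension at most $n$. In (1), $n$ is the order of $\mathbf A$; in (2), it is the sum of its two dimensions. The data $\mathbf A$ and $\mathbf b$ are real and nonzero. Non-bold symbols denote *short* objects. Norms are Euclidean unless marked with $F$ for Frobenius.

We use the standard model of floating point arithmetic, without underflow or overflow. The unit roundoff is $\varepsilon$ for long vectors and $\mu\le\varepsilon$ for short vectors and scalars. As in [7], all we assume about the products is

$$\|\mathrm{fl}(\mathbf A\mathbf y)-\mathbf A\mathbf y\|\le c\,\varepsilon\|\mathbf A\|\|\mathbf y\|, \tag{5}$$

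and the same for $\mathbf A^T$.

In error bounds, $X\lesssim Y$ and $X=O(Y)$ mean $\|X\|\le CY$, where $C$ is bounded by a fixed polynomial in $n$, $m$ and $c$. **The constant never depends on the number of steps, the entries of the data or the values of the shifts.** We write $X\ll1$ if $CX\le1$ for a sufficiently large constant of this kind. In counts of operations, vectors and reflectors, the constants are absolute.

We need the following classical facts; see [10, Lemmas 19.1–19.3 and Theorem 19.4]. A *reflector* always means the exactly orthogonal Householder matrix that the stored Householder vector approximates. If there is nothing to annihilate, it is the identity.

**Proposition 2.1 (Wilkinson)** *In precision $u$, applying a product of $O(m)$ reflectors to a vector $y$ gives an error $O(u\|y\|)$. The Householder QR factorization of a matrix $X$ with $O(m)$ columns, of any rank, yields such a product $G$ and an upper trapezoidal $S$ with $\|(GS-X)e_j\|\lesssim u\|Xe_j\|$ for all $j$.*

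The members of a Tikhonov family are not independent of each other. Suppose that $(B+t_iI)x_i=g$ for $i=1,2,3$, with real data. Then

$$x_i^Tg-x_j^Tg=(t_j-t_i)x_i^Tx_j+x_i^T(B-B^T)x_j .$$

Summing over $(i,j)=(1,2),(2,3),(3,1)$ gives

$$\sum(t_j-t_i)\,x_i^Tx_j=-\sum x_i^T(B-B^T)x_j. \tag{6}$$

The left side therefore vanishes for any three solutions of a family (2), whatever the data are. This leads to a lower bound.

**Proposition 2.2** *Let $4\le\kappa\le1/\varepsilon$, $a=1/\kappa$, and*

$$\mathbf A=\mathrm{diag}(1,a,2a),\quad \mathbf b=(0,a,a/2)^T,\quad \mathbf D=\varepsilon e_2e_3^T,\quad(\sigma_1,\sigma_2,\sigma_3)=a^2(1,2,4).$$

*Suppose that the vectors $\hat{\mathbf x}_i$ satisfy*

$$\|\mathbf A^T\mathbf b-(\mathbf A^T(\mathbf A+\mathbf D)+\sigma_i\mathbf I)\hat{\mathbf x}_i\|\le\tau\|\mathbf A^T\mathbf b\|. \tag{7}$$

*Then $\|\hat{\mathbf x}_i\|\le1+\tau$, and the Tikhonov solutions $\tilde{\mathbf x}^{\sigma_i}$ for any real matrix with three columns and any right-hand side satisfy*

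$$\max_i\|\hat{\mathbf x}_i-\tilde{\mathbf x}^{\sigma_i}\|\ge\varepsilon\kappa/5000-\tau .$$

*Proof.* Put $\theta=\varepsilon\kappa\le1$ and $(t_1,t_2,t_3)=(1,2,4)$. Let $x_i$ be the vector with zero residual in (7). Its first component is zero, and we omit it. Then $(B+t_iI)x_i=(1,1)^T$, where

$$B=\begin{bmatrix}1&\theta\\0&4\end{bmatrix},\qquad x_i=\begin{bmatrix}1-\theta/3&\theta/3\\0&1\end{bmatrix}\begin{bmatrix}1/(1+t_i)\\1/(4+t_i)\end{bmatrix}.$$

In particular, $\|x_i\|\le0.54$. The right side of (6) has modulus

$$\theta\,|\det[x_2-x_1,\;x_3-x_1]|=\theta(1-\theta/3)/400\ge\theta/600 .$$

If each $x_i$ moves by at most $\nu\le0.1$, the left side of (6) changes by at most $6(1.08\nu+\nu^2)\le7.2\nu$. It cannot become zero for $\nu<\theta/5000$. Finally, the symmetric part of the matrix in (7) is at least $1.5a^2\mathbf I$, and $\|\mathbf A^T\mathbf b\|=\sqrt2a^2$. Hence $\hat{\mathbf x}_i$ lies within $\tau$ of $x_i$. □

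Now let the product with $\mathbf A$ return $(\mathbf A+\mathbf D)\mathbf y$, which (5) allows with $c=1$, and let all other operations be exact. By linearity, the recursively computed residual of damped CGLS, of damped LSQR [16] and of the multishift CGLS method of [7] is the residual in (7). If these methods converge, they therefore end at a relative distance at least of order $\varepsilon\kappa$ from *every* Tikhonov family, nearby or not. Iterative refinement with the same products has the same limit.

## 3 Consistent matrix-vector products

Until Section 4.1, $\mathbf A$ is symmetric. Short vectors and matrices are padded with zero rows where necessary, and small orthogonal matrices are extended by the identity.

We maintain integers $0\le q\le d\le n$ and the following objects:

- an orthogonal $n\times n$ matrix $\mathbf Q$, held as a product of $O(m)$ reflectors and a diagonal sign matrix;
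- a $d\times q$ matrix $H$ whose leading $q\times q$ block is symmetric;
- $O(m)$ *stored* vectors $y\in\mathbb R^d$, where $y$ represents the long vector $\mathbf Qy$.

Some stored vectors are *marked*. These lie in $\mathbb R^q$. We will always have $d=O(m)$.

The matrix $H$ is our record of the first $q$ columns of $\mathbf Q^T\mathbf A\mathbf Q$. Define the symmetric matrix $\mathbf E$ by letting $\mathbf Q^T(\mathbf A+\mathbf E)\mathbf Q$ be $\mathbf Q^T\mathbf A\mathbf Q$ with its first $q$ columns replaced by $H$ and its first $q$ rows by $H^T$. Then, exactly,

$$(\mathbf A+\mathbf E)\mathbf Qx=\mathbf QHx\qquad\text{for all }x\in\mathbb C^q. \tag{8}$$

In particular, $\|H\|\le\|\mathbf A\|+\|\mathbf E\|$. If $\mathbf Q_q$ consists of the first $q$ columns of $\mathbf Q$, then

$$\mathbf E=\mathbf R\mathbf Q_q^T+\mathbf Q_q\mathbf R^T-\mathbf Q_q(\mathbf Q_q^T\mathbf R)\mathbf Q_q^T,\qquad\mathbf R\equiv\mathbf QH-\mathbf A\mathbf Q_q. \tag{9}$$

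The matrix $\mathbf E$ is used only in the analysis.

We need two operations. The first extends the record so that $Hv$ is defined for a given stored vector $v$.

**Record**$(v)$. If $q=d$, do nothing. Otherwise:

- **R1.** Let $G$ be the reflector on coordinates $q+1,\dots,d$ that annihilates components $q+2,\dots,d$ of $v$. Apply it to the stored vectors and to the columns of $H$, and replace $\mathbf Q$ by $\mathbf QG$.
- **R2.** Compute $\mathbf g=\mathbf Q^T(\mathbf A(\mathbf Qe_{q+1}))$. If $d<n$, let $\mathbf G$ be the reflector on coordinates $d+1,\dots,n$ that annihilates components $d+2,\dots,n$ of $\mathbf g$. Apply it to $\mathbf g$, replace $\mathbf Q$ by $\mathbf Q\mathbf G$, and increase $d$ by one.
- **R3.** Overwrite the first $q$ components of $\mathbf g$ by row $q+1$ of $H$. Append $\mathbf g$ to $H$ as a new column, and increase $q$ by one.

Step R3 ensures that a new product never contradicts a recorded one. The second operation discards the part of the record that the marked vectors do not need. Let there be $t$ marked and $r$ unmarked vectors.

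**Compress.** Put $q'=\min(q,t)$ and $d'=\min(d,2q'+r)$.

- **C1.** Compute a QR factorization of the $q\times t$ matrix of marked vectors, with orthogonal factor $G_1$. Replace these vectors by the columns of the trapezoidal factor, and apply $G_1^T$ to the unmarked vectors. Replace $H$ by the first $q'$ columns of $G_1^THG_1$, and make the leading block symmetric by copying its lower triangle.
- **C2.** Compute a QR factorization of rows $q'+1,\dots,d$ of the matrix formed by $H$ and the unmarked vectors, with orthogonal factor $G_2$. Replace these rows by the trapezoidal factor. All rows beyond $d'$ are now zero.
- **C3.** Form the first $d'$ columns of $\mathbf QG_1G_2$. Replace $\mathbf Q$ by the orthogonal factor of their QR factorization, with signs chosen so that the triangular factor has positive diagonal. Set $q=q'$ and $d=d'$.

All factorizations use reflectors, and annihilated entries are set to zero. Steps R2 and C3 use precision $\varepsilon$; the others use precision $\mu$.

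The next lemma separates the roles of the two precisions. Errors of size $\varepsilon$ move the coordinate system and the nearby matrix. Relations among the short vectors are disturbed only at the level $\mu$.

**Lemma 3.1** *Let $\varepsilon\ll1$, and suppose that $\|\mathbf E\|_F\le\|\mathbf A\|/10$ before a Record or a Compress. Denote the quantities afterwards by primes. There is an orthogonal matrix $\Phi$ such that, for every stored $y$ and every marked $x$:*

*(a) $\|y'-\Phi y\|\lesssim\mu\|y\|$ and $\|H'x'-\Phi Hx\|\lesssim\mu\|\mathbf A\|\|x\|$;*

*(b) $\|\mathbf Q'y'-\mathbf Qy\|\lesssim\varepsilon\|y\|$;*

*(c) $\|\mathbf E'\|_F\le\|\mathbf E\|_F+O(\varepsilon\|\mathbf A\|)$.*

*Proof.* We have $\|H\|\le1.1\|\mathbf A\|$, and we use Proposition 2.1 throughout.

For Record, take $\Phi=G$. Step R1 gives (a), and R2 and R3 alter neither the stored vectors nor the old columns of $H$. Since $\mathbf G$ fixes the first $d$ coordinates, $\mathbf Q'y'=\mathbf QGy'$, which gives (b).

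To prove (c), note that $G$ fixes the first $q$ coordinates. An exact step R1 would thus leave $\mathbf E$ unchanged, and its rounding errors change $\mathbf E$ by $O(\mu\|\mathbf A\|)$. The reflector $\mathbf G$ leaves $\mathbf E$ unchanged, because it acts on zero rows of $H$. After R2, by (5), $\mathbf g$ differs from column $q+1$ of $\mathbf Q'^T\mathbf A\mathbf Q'$ by $O(\varepsilon\|\mathbf A\|)$. Step R3 does not change the first $q$ rows and columns of $\mathbf Q'^T\mathbf E\mathbf Q'$. The remaining entries of row and column $q+1$ were zero and become $O(\varepsilon\|\mathbf A\|)$. This proves (c).

For Compress, take $\Phi=(G_1G_2)^T$. Let $\hat H$ consist of the first $q'$ columns of the exact product $\Phi HG_1$. Its leading $q'\times q'$ block is symmetric, so $H'=\hat H+O(\mu\|\mathbf A\|)$, including the effect of copying the triangle. The first bound in (a) is immediate for unmarked vectors. For a marked vector, $x'=G_1^Tx+O(\mu\|x\|)$ lies in $\mathbb R^{q'}$ and is fixed by $G_2$, which gives the first bound. The second follows from $\hat Hx'=\Phi HG_1x'$.

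The triangular factor $S$ in C3 satisfies $S^TS=I+O(\varepsilon)$, so $S-S^{-T}=O(\varepsilon)$. Since $S$ is upper triangular with positive diagonal and $S^{-T}$ is lower triangular, $S=I+O(\varepsilon)$. The first $d'$ columns of $\mathbf Q'$ and of $\mathbf Q\Phi^T$ therefore differ by $O(\varepsilon)$. Together with (a), this gives (b).

The pair $(\mathbf QG_1,G_1^THG_1)$ defines the same $\mathbf E$ as $(\mathbf Q,H)$. Dropping columns of the record sets some entries of $(\mathbf QG_1)^T\mathbf E(\mathbf QG_1)$ to zero, which cannot increase the Frobenius norm. An exact application of $G_2$ then has no effect on $\mathbf E$. Hence the perturbation defined by $(\mathbf Q\Phi^T,\hat H)$ has Frobenius norm at most $\|\mathbf E\|_F$. Replacing $\hat H$ by $H'$ changes it by $O(\mu\|\mathbf A\|)$. Formula (9) then involves only the first $d'$ columns of $\mathbf Q\Phi^T$, and replacing these by those of $\mathbf Q'$ changes it by $O(\varepsilon\|\mathbf A\|)$. □

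## 4 The implementation of the multishift method

We run the Lanczos method on short vectors and solve each shifted tridiagonal system by the usual $LDL^T$ recurrences. The shifts may be complex. A complex vector is stored through its real and imaginary parts.

> Choose $\mathbf Q$ (a reflector and a sign) with $\mathbf Q^T\mathbf b=\|\mathbf b\|e_1$, and put $\rho_0=\mathrm{fl}(\|\mathbf b\|)$
>
> $q=0,\ d=1,\ b=\rho_0e_1,\ v_1=e_1,\ v_0=0,\ \beta_0=0$
>
> $x_0^\sigma=p_0^\sigma=0,\ \rho_0^\sigma=\rho_0,\ \pi_0^\sigma=1$
>
> **for** $j=1,\dots,k$
>
> > *Lanczos part*
> >
> > Record$(v_j)$
> >
> > $w=Hv_j-\beta_{j-1}v_{j-1},\quad\alpha_j=v_j^Tw,\quad w=w-\alpha_jv_j$
> >
> > $\beta_j=\|w\|,\quad v_{j+1}=w/\beta_j$
> >
> > *Inversion part, for each shift*
> >
> > $\pi_j^\sigma=(\alpha_j+\sigma)-\beta_{j-1}^2/\pi_{j-1}^\sigma,\quad p_j^\sigma=(v_j-\beta_{j-1}p_{j-1}^\sigma)/\pi_j^\sigma$
> >
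> > $x_j^\sigma=x_{j-1}^\sigma+\rho_{j-1}^\sigma p_j^\sigma,\quad\rho_j^\sigma=-\beta_j\rho_{j-1}^\sigma/\pi_j^\sigma$
> >
> > *Storage*
> >
> > Keep $b$, $v_j$ and all $x_j^\sigma$, $p_j^\sigma$ as marked vectors, and $v_{j+1}$ unmarked
> >
> > If $m$ divides $j$ and $j<k$, Compress
>
> Return $\mathbf x^\sigma=\mathrm{fl}(\mathbf Qx_k^\sigma)$, computed in precision $\varepsilon$

ALGORITHM 1. *Multishift method with consistent products for the family (1).*

If $\beta_j=0$, the algorithm stops with $\rho_j^\sigma=0$, and we put $v_{j+1}=v_j$ in the analysis. The bounds below then hold a fortiori for any larger planned value of $k$.

There are at most $4m+2$ marked vectors, so $d\le9m+5$ at all times. Each Record adds at most two reflectors to $\mathbf Q$, and each Compress reduces their number to at most $d'$. Averaged over $m$ steps, one step costs at most one product with $\mathbf A$, $O(nm)$ operations in precision $\varepsilon$, and $O(m^2)$ operations in precision $\mu$. The storage consists of $O(m)$ long vectors and $O(m^2)$ scalars.

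### 4.1 The least squares problem

For a general matrix $\mathbf A$ and $\sigma>0$, the solution of (2) is the lower block of the solution of

$$(\mathbf M-\mathrm i\sqrt\sigma\,\mathbf I)\begin{bmatrix}\mathrm i\mathbf u\\\mathbf x^\sigma\end{bmatrix}=\begin{bmatrix}\mathbf b\\\mathbf 0\end{bmatrix},\qquad\mathbf M\equiv\begin{bmatrix}\mathbf 0&\mathbf A\\\mathbf A^T&\mathbf 0\end{bmatrix}; \tag{10}$$

compare [17]. We apply Algorithm 1 to (10) and keep the two blocks of coordinates apart.

To be precise, $\mathbf Q=\mathrm{diag}(\mathbf Q^{(1)},\mathbf Q^{(2)})$, and block $i$ has its own counters $q_i\le d_i$. Initially $d_1=1$ and the other counters are zero. "The first $q$ coordinates" now means the first $q_i$ coordinates of each block, and likewise for $d$. In Record$(v)$, the test $q=d$, step R1 and the increase of $q$ refer to the block that contains $v$. The vector $\mathbf g$, the reflector $\mathbf G$ and the increase of $d$ refer to the other block. In Compress, each QR factorization is carried out separately for the two blocks, and the new counters are determined by the sizes of the trapezoidal factors.

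This is well defined because every stored real vector, and every column of $H$, lies in one block. Indeed, the $v_j$ alternate between the blocks, so $\alpha_j=0$ and the pivots $\pi_j$ are purely imaginary. By induction, $\mathrm{Im}\,p_j$ lies in the block of $v_j$ and $\mathrm{Re}\,p_j$ in the other. The scalars $\rho_j$ are alternately real and imaginary, so $\mathrm{Im}\,x_j$ lies in the upper block and $\mathrm{Re}\,x_j$ in the lower. Rounding does not disturb these zeros.

Lemma 3.1 and its proof apply without change, since each reflector still fixes the same classes of coordinates as before. Moreover, both $H$ and $\mathbf Q^T\mathbf M\mathbf Q$ vanish on the diagonal blocks. The perturbed matrix therefore has the form

$$\begin{bmatrix}\mathbf 0&\mathbf A+\mathbf E\\(\mathbf A+\mathbf E)^T&\mathbf 0\end{bmatrix}, \tag{11}$$

and $\mathbf Qb$ lies in the upper block.

We refer to this version, with the lower block as output, as **Algorithm 2**. Its Lanczos part is Lanczos bidiagonalization, and its steps multiply alternately by $\mathbf A^T$ and $\mathbf A$. In exact arithmetic, Record and Compress merely change coordinates. The output after $2l+1$ steps is then the $l$-th iterate of damped LSQR, and hence of multishift CGLS. Unlike the method of [7], Algorithm 2 stores $O(m)$ vectors in *each* of the two spaces, which matters if $\mathbf A$ is very tall.

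## 5 The impact of errors in the Lanczos part

We use the notation of the symmetric case; for Algorithm 2, read $\mathbf M$ for $\mathbf A$. Let $T_j$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_1,\dots,\beta_{j-1}$.

**Lemma 5.1** *Let $k\varepsilon\ll1$. Throughout the run,*

$$\|\mathbf E\|_F\lesssim k\varepsilon\|\mathbf A\|,\qquad\|\mathbf Qb-\mathbf b\|\lesssim k\varepsilon\|\mathbf b\|. \tag{12}$$

*In step $j$ we have $\beta_{j-1}+|\alpha_j|+\beta_j\le2\|\mathbf A\|$ and*

$$Hv_j=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}+O(\mu\|\mathbf A\|),\qquad\beta_jv_j^Tv_{j+1}=O(\mu\|\mathbf A\|). \tag{13}$$

*Furthermore, there are long unit vectors $\mathbf v_j$ and a number $\eta\lesssim k\varepsilon\|\mathbf A\|$ such that, for $j\le k$,*

$$\mathbf A\mathbf v_j=\beta_{j-1}\mathbf v_{j-1}+\alpha_j\mathbf v_j+\beta_j\mathbf v_{j+1}+\mathbf f_j,\qquad\|\mathbf f_j\|\le\eta,\qquad|\beta_j\mathbf v_j^T\mathbf v_{j+1}|\le\eta. \tag{14}$$

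*Proof.* Scale so that $\|\mathbf A\|=1$. Initially $\mathbf E=\mathbf 0$, and there are at most $2k$ operations. Induction with Lemma 3.1 gives (12), and with it $\|\mathbf E\|_F\le0.1$ and $\|H\|\le1.1$. Each $v_i$ undergoes at most four operations while it is stored, so $\|v_i\|=1+O(\mu)$ for $i\ge1$.

Assume the bound on the coefficients for all steps before $j$. Then $\alpha_j$ and $\beta_j$ are bounded by an absolute constant. The standard bounds for inner products and vector updates give (13) for all steps $i\le j$.

Put $\theta_i=\beta_{i-1}\beta_iv_{i-1}^Tv_{i+1}$, evaluated in step $i$, so that $\theta_1=0$. From (13) for steps $i$ and $i-1$, respectively,

$$\beta_{i-1}v_{i-1}^THv_i=\beta_{i-1}^2+\theta_i+O(\mu),\qquad\beta_{i-1}v_i^THv_{i-1}=\beta_{i-1}^2+\theta_{i-1}+O(\mu).$$

Since $v_{i-1}$ is marked, Lemma 3.1(a) shows that inner products among $v_{i-1}$, $v_i$ and $Hv_{i-1}$ change by $O(\mu)$ between these two steps. In step $i$, both $v_{i-1}$ and $v_i$ lie in $\mathbb R^q$, so the two left sides are equal by symmetry. Hence $\theta_j=O(j\mu)$, and

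$$\beta_{j-1}^2+\alpha_j^2+\beta_j^2=\|Hv_j\|^2-2\theta_j+O(\mu)\le1.21+O(k\mu)\le4/3 .$$

The Cauchy–Schwarz inequality completes the induction.

Let $\mathbf v_j$ be $\mathbf Qv_j/\|v_j\|$ at the moment that $v_j$ is created. By Lemma 3.1(b), $\mathbf Qv_j=\mathbf v_j+O(\varepsilon)$ as long as $v_j$ is stored. Multiplying (13) by $\mathbf Q$ and using (8) and (12) gives (14). □

Relations of the form (14) are the starting point of Paige's theory. We need his bound on the Ritz values [14]. For completeness we prove a version of it, using the idea of [15]; see also [5].

**Proposition 5.1 (after Paige)** *If unit vectors satisfy (14), then the eigenvalues of $T_k$ lie within $4k(k+2)\eta$ of $[\lambda_{\min}(\mathbf A),\lambda_{\max}(\mathbf A)]$.*

*Proof.* Let $\mathbf V=[\mathbf v_1,\dots,\mathbf v_k]$, let $U$ be the strictly upper triangular part of $\mathbf V^T\mathbf V$, and define the symmetric matrix

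$$N\equiv\mathbf V^T\mathbf A\mathbf V-(T_k+T_kU+U^TT_k). \tag{15}$$

By (14), $N_{ij}=\mathbf v_i^T\mathbf f_j$ for $i>j$, and

$$N_{jj}=\mathbf v_j^T\mathbf f_j+\beta_j\mathbf v_j^T\mathbf v_{j+1}-\beta_{j-1}\mathbf v_{j-1}^T\mathbf v_j.$$

Thus $\|N\|\le(k+2)\eta$. For $y=(I+U)z$ we have

$$\|y\|^2=\|\mathbf Vz\|^2+\|Uz\|^2,\qquad y^TT_ky=(\mathbf Vz)^T\mathbf A(\mathbf Vz)+(Uz)^TT_k(Uz)-z^TNz. \tag{16}$$

The first identity gives $\|z\|\le\|y\|+\|Uz\|\le2\|y\|$. The last component of $Uz$ is zero. Consequently,

$$\lambda_{\min}(T_k)\ge\min\{\lambda_{\min}(\mathbf A),\lambda_{\min}(T_{k-1})\}-4(k+2)\eta,$$

where $T_{k-1}$ is omitted for $k=1$. The largest eigenvalue is treated in the same way, and induction finishes the proof. □

It follows that, for a suitable constant $C$, the interval

$$\mathcal I\equiv\big[\lambda_{\min}(\mathbf A)-Ck^3\varepsilon\|\mathbf A\|,\ \lambda_{\max}(\mathbf A)+Ck^3\varepsilon\|\mathbf A\|\big]\cap\big[-2\|\mathbf A\|,\,2\|\mathbf A\|\big]$$

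contains the eigenvalues of $\mathbf A+\mathbf E$ and of $T_1,\dots,T_k$. We do not assume that $k^3\varepsilon$ is small. Define

$$\delta_\sigma\equiv\mathrm{dist}(-\sigma,\mathcal I),\qquad\kappa_\sigma\equiv(\|\mathbf A\|+|\sigma|)/\delta_\sigma .$$

Then $\delta_\sigma\ge|\mathrm{Im}\,\sigma|$ and $\kappa_\sigma\ge1/2$. Let $\chi_j$ be the Chebyshev polynomial of degree $j$ for $\mathcal I$, with maximum modulus one on $\mathcal I$.

## 6 The impact of errors in the inversion part

We now show that the residual of the *short* system reaches a level set by $\mu$ alone.

**Lemma 6.1** *Let $k\varepsilon\ll1$, $\delta_\sigma>0$ and $k\mu\kappa_\sigma\ll1$. The shift may be stored with a relative error $O(\mu)$. Then no pivot $\pi_j^\sigma$ vanishes, and*

$$|\rho_k^\sigma|\lesssim\frac{\kappa_\sigma\|\mathbf b\|}{|\chi_{k-1}(-\sigma)|},\qquad\|b-Hx_k^\sigma-\sigma x_k^\sigma\|\lesssim|\rho_k^\sigma|+k^{3/2}\mu\kappa_\sigma\|\mathbf b\|. \tag{17}$$

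*Proof.* We drop the index $\sigma$ and write $\Lambda=\|\mathbf A\|+|\sigma|$.

*The scalars.* The computed scalars satisfy, exactly,

$$\rho_j=-\beta_j^-\rho_{j-1}/\pi_j,\qquad\pi_j=a_j-\beta_{j-1}^-\beta_{j-1}^+/\pi_{j-1},$$

with complex numbers $\beta_j^\pm=\beta_j(1+O(\mu))$ and $a_j=\alpha_j+\sigma+O(\mu\Lambda)$. Let $K_l$ be the $l\times l$ tridiagonal matrix with diagonal $a_j$, subdiagonal $\beta_j^-$ and superdiagonal $\beta_j^+$. Then $K_l=T_l+\sigma I+O(\mu\Lambda)$, so $\|K_l^{-1}\|\le2/\delta$. Since $\det K_l=\pi_1\cdots\pi_l$, induction on $l$ shows that no pivot is zero.

Furthermore, $|\det K_k|\ge(1-C\mu\kappa_\sigma)^k|\det(T_k+\sigma I)|$. Hence

$$|\rho_k|=\rho_0\frac{|\beta_1^-\cdots\beta_k^-|}{|\det K_k|}\le2\rho_0\frac{\beta_1\cdots\beta_k}{|\det(T_k+\sigma I)|}=2\rho_0\beta_k\,|e_k^T(T_k+\sigma I)^{-1}e_1|.$$

We bound the corner entry by the argument of [6]. The function $\big(1-\chi_{k-1}(\lambda)/\chi_{k-1}(-\sigma)\big)/(\lambda+\sigma)$ is a polynomial of degree less than $k-1$, so its value at $T_k$ has a zero $(k,1)$ entry. It differs from $1/(\lambda+\sigma)$ on $\mathcal I$ by at most $1/(\delta|\chi_{k-1}(-\sigma)|)$. This proves the first bound.

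*The vectors.* For $l\le k$, let $y=y^{(l)}\equiv\rho_0K_l^{-1}e_1$, and put $y_{l+1}=0$. Gaussian elimination gives

$$\pi_jy_j+\beta_j^+y_{j+1}=\rho_{j-1}\quad(j\le l),\qquad\sum_j|y_j|\le Y\equiv2\sqrt k\,\rho_0/\delta. \tag{18}$$

With the vectors as computed in step $j$, define

$$\xi_j=\xi_j^{(l)}\equiv x_j-\beta_j^+y_{j+1}p_j\qquad(0\le j\le l).$$

In exact arithmetic this represents the sum of the first $j$ terms in the expansion of the $l$-th iterate in Lanczos vectors. What matters is that it is a combination of marked vectors.

Let $\Xi$ be the maximum of $\|\xi_j^{(l)}\|$ over $j\le l\le k$. Since $\xi_j^{(j)}=x_j$,

$$\|x_j\|\le\Xi,\qquad\|\beta_j^+y_{j+1}p_j\|\le2\Xi. \tag{19}$$

Between the arithmetic of steps $j-1$ and $j$ there are at most two operations. Let $\Phi$ be the product of their orthogonal matrices from Lemma 3.1, and let primes denote the values after these operations. By that lemma and (19),

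$$\xi_{j-1}'=\Phi\xi_{j-1}+O(\mu\Xi),\qquad H'\xi_{j-1}'=\Phi H\xi_{j-1}+O(\mu\Lambda\Xi). \tag{20}$$

The updates in step $j$ satisfy

$$x_j=x_{j-1}'+\rho_{j-1}p_j+O\big(\mu(\|x_{j-1}'\|+\|\rho_{j-1}p_j\|)\big),$$

$$\pi_jp_j=v_j-\beta_{j-1}^+p_{j-1}'+O\big(\mu(1+\beta_{j-1}\|p_{j-1}'\|)\big).$$

The first relation implies $\|\rho_{j-1}p_j\|\lesssim\Xi$. Multiplying the second by $y_j$ and using (18) and (19), we find

$$\xi_j=x_{j-1}'+y_j\pi_jp_j+O(\mu\Xi)=\xi_{j-1}'+y_jv_j+O\big(\mu(\Xi+|y_j|)\big). \tag{21}$$

Since $\xi_0=0$, (20) and (21) give $\Xi\le(1+C\mu)Y+Ck\mu\,\Xi$. Therefore $\Xi\le2Y$.

*The residual.* Take $l=k$, and define in step $j$

$$g_j\equiv b-H\xi_j-\sigma\xi_j-\beta_jy_{j+1}v_j+\beta_jy_jv_{j+1}.$$

For $j\ge2$, let $g_{j-1}'$ be the expression for $g_{j-1}$ after the intervening operations. By (20), Lemma 3.1(a) and $\|b\|\lesssim\Lambda Y$, we have $g_{j-1}'=\Phi g_{j-1}+O(\mu\Lambda Y)$. All vectors in (21) lie in $\mathbb C^q$, so we may apply $H$ to that relation. With (13) this yields

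$$g_j-g_{j-1}'=-\big(\beta_{j-1}y_{j-1}+(\alpha_j+\sigma)y_j+\beta_jy_{j+1}\big)v_j+O(\mu\Lambda Y).$$

Up to $O(\mu\Lambda Y)$, the coefficient in parentheses is component $j$ of $K_ky=\rho_0e_1$, which is zero. For $j=1$, the same computation and $b=\rho_0v_1$ give $g_1=O(\mu\Lambda Y)$. Thus

$$\|g_k\|\lesssim k\mu\Lambda Y\lesssim k^{3/2}\mu\kappa_\sigma\|\mathbf b\|.$$

Finally, $\xi_k=x_k$, $y_{k+1}=0$ and $\beta_ky_k=-\rho_k(1+O(\mu))$. This proves the second bound. □

## 7 The backward stability of the multishift method

### 7.1 Symmetric matrices

**Theorem 7.1** *Let $\mathbf A$ be symmetric, and run $k$ steps of Algorithm 1, where $k\varepsilon\ll1$. Assume that every shift satisfies $\delta_\sigma>0$ and $k\mu\kappa_\sigma\ll1$. Then there are a real symmetric matrix $\mathbf E$ and a real vector $\Delta\mathbf b$, the same for all shifts, with*

$$\|\mathbf E\|_F\lesssim k\varepsilon\|\mathbf A\|,\qquad\|\Delta\mathbf b\|\lesssim k\varepsilon\|\mathbf b\|, \tag{22}$$

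*such that $\tilde{\mathbf x}^\sigma\equiv(\mathbf A+\mathbf E+\sigma\mathbf I)^{-1}(\mathbf b+\Delta\mathbf b)$ satisfies*

$$\frac{\|\mathbf x^\sigma-\tilde{\mathbf x}^\sigma\|}{\|\tilde{\mathbf x}^\sigma\|}\lesssim\varepsilon+\kappa_\sigma^2\left(k^{3/2}\mu+\frac1{|\chi_{k-1}(-\sigma)|}\right).$$

*Proof.* Take the final matrix $\mathbf E$ and $\Delta\mathbf b=\mathbf Qb-\mathbf b$. Then (22) is (12). Since $x_k^\sigma$ is marked, (8) gives

$$(\mathbf A+\mathbf E+\sigma\mathbf I)(\tilde{\mathbf x}^\sigma-\mathbf Qx_k^\sigma)=\mathbf Q(b-Hx_k^\sigma-\sigma x_k^\sigma).$$

The spectrum of $\mathbf A+\mathbf E$ lies in $\mathcal I$. By Lemma 6.1,

$$\|\tilde{\mathbf x}^\sigma-\mathbf Qx_k^\sigma\|\lesssim D_\sigma\equiv\frac{|\rho_k^\sigma|+k^{3/2}\mu\kappa_\sigma\|\mathbf b\|}{\delta_\sigma}. \tag{23}$$

The matrix $\mathbf Q$ consists of $O(m)$ reflectors, whatever $k$ is. Forming the output therefore adds an error $O(\varepsilon\|x_k^\sigma\|)$, and $\|x_k^\sigma\|\lesssim\|\tilde{\mathbf x}^\sigma\|+D_\sigma$. Now use the first bound in (17) and $\|\mathbf b\|\lesssim(\|\mathbf A\|+|\sigma|)\|\tilde{\mathbf x}^\sigma\|$. □

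The same perturbation serves for all rational functions with the given poles.

**Corollary 7.1** *Under the assumptions of Theorem 7.1, let $r(\lambda)=\sum_i\gamma_i/(\lambda+\sigma_i)$. Form $\sum_i\gamma_ix_k^{\sigma_i}$ in precision $\mu$, and let $\mathbf z$ be its computed product with $\mathbf Q$. Then $\tilde{\mathbf z}\equiv r(\mathbf A+\mathbf E)(\mathbf b+\Delta\mathbf b)$ satisfies*

$$\|\mathbf z-\tilde{\mathbf z}\|\lesssim\varepsilon\|\tilde{\mathbf z}\|+\sum_i|\gamma_i|D_{\sigma_i}.$$

*Proof.* Add the bounds (23) with weights $|\gamma_i|$. The rounding errors in the sum are covered, because $\mu\|x_k^\sigma\|\lesssim\mu(\|\mathbf b\|/\delta_\sigma+D_\sigma)\lesssim D_\sigma$. The product with $\mathbf Q$ has relative error $O(\varepsilon)$. □

Large weights and cancellation in the partial fractions thus affect only the last term, which is controlled by $k$ and $\mu$.

### 7.2 Tikhonov regularization

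We arrive at the main result. For Algorithm 2, $\rho_k^\sigma$ denotes the scalar that belongs to the shift $-\mathrm i\sqrt\sigma$ in (10).

**Theorem 7.2** *Let $\mathbf A$ be a real matrix of any shape and rank, let $\mathbf A^T\mathbf b\ne\mathbf 0$, and let $0<\sigma_i\le\|\mathbf A\|^2$ for $i=1,\dots,m$. Define $\kappa$ and $\omega$ by (4). Run $k$ steps of Algorithm 2, where*

$$(k+\omega)\varepsilon\ll1,\qquad\mu\le\frac{\varepsilon}{\omega\kappa^2k^{3/2}}. \tag{24}$$

*Assume that at least one of the following conditions holds:*

*(i) $|\rho_k^\sigma|\le\varepsilon\sqrt\sigma\,\|\mathrm{Re}\,x_k^\sigma\|$ for all shifts;*

*(ii) $k\ge1+3\kappa\log(\omega\kappa^2/\varepsilon)$.*

*Then there is one real pair $\mathbf E,\Delta\mathbf b$ satisfying (22) whose exact Tikhonov solutions $\tilde{\mathbf x}^\sigma$, defined in (3), satisfy*

$$\|\mathbf x^{\sigma_i}-\tilde{\mathbf x}^{\sigma_i}\|\lesssim\varepsilon\|\tilde{\mathbf x}^{\sigma_i}\|\qquad(i=1,\dots,m).$$

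*Proof.* Apply the preceding analysis to (10). The interval $\mathcal I$ has the form $[-a,a]$ with $a\le2\|\mathbf A\|$. For the shift $-\mathrm i\sqrt\sigma$, the distance $\delta$ equals $\sqrt\sigma$, and the condition number in Lemma 6.1 is at most $2\|\mathbf A\|/\sqrt\sigma\le2\kappa$. The assumptions of that lemma follow from (24).

By (11), the perturbed system is the system (10) for a pair $\mathbf A+\mathbf E$, $\mathbf b+\Delta\mathbf b$ that satisfies (22). The lower block of its solution is $\tilde{\mathbf x}^\sigma$. Let $\mathbf y$ be the lower block of $\mathbf Qx_k^\sigma$, so that $\|\mathbf y\|=\|\mathrm{Re}\,x_k^\sigma\|$. Since $\mathbf Q$ is block diagonal, the output is $\mathbf y+O(\varepsilon\|\mathbf y\|)$. It thus suffices to prove $\|\mathbf y-\tilde{\mathbf x}^\sigma\|\lesssim\varepsilon\|\tilde{\mathbf x}^\sigma\|$. By (23),

$$\|\mathbf y-\tilde{\mathbf x}^\sigma\|\lesssim\frac{|\rho_k^\sigma|}{\sqrt\sigma}+k^{3/2}\mu\frac{\|\mathbf A\|\|\mathbf b\|}{\sigma}. \tag{25}$$

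We need a lower bound for $\|\tilde{\mathbf x}^\sigma\|$. The vector $b$ is marked, so (8) gives $\|(\mathbf A+\mathbf E)^T(\mathbf b+\Delta\mathbf b)\|=\|Hb\|$. After the first Record this number is $\|\mathbf A^T\mathbf b\|+O(\varepsilon\|\mathbf A\|\|\mathbf b\|)$. By Lemma 3.1(a), each later operation changes it by $O(\mu\|\mathbf A\|\|\mathbf b\|)$. Since $k\mu\le\varepsilon$ and $\omega\varepsilon\ll1$, it remains at least $\|\mathbf A^T\mathbf b\|/2$. Hence $\|\tilde{\mathbf x}^\sigma\|\ge\|\mathbf A^T\mathbf b\|/(5\|\mathbf A\|^2)$, and

$$\|\mathbf A\|\|\mathbf b\|/\sigma\le5\omega\kappa^2\|\tilde{\mathbf x}^\sigma\|. \tag{26}$$

By (24), the second term in (25) is therefore $O(\varepsilon\|\tilde{\mathbf x}^\sigma\|)$.

Under (i), the first term is at most $\varepsilon\|\tilde{\mathbf x}^\sigma\|+\varepsilon\|\mathbf y-\tilde{\mathbf x}^\sigma\|$, and the last part can be absorbed in the left side of (25).

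Under (ii), put $\varphi=\operatorname{arsinh}(\sqrt\sigma/a)$. Then $\varphi\ge\operatorname{arsinh}(1/(2\kappa))\ge0.48/\kappa$, and

$$|\chi_{k-1}(\mathrm i\sqrt\sigma)|\ge\sinh((k-1)\varphi)\ge\frac{\omega\kappa^2}{4\varepsilon}.$$

By (17) and (26), the first term in (25) is again $O(\varepsilon\|\tilde{\mathbf x}^\sigma\|)$. □

The theorem makes no assumption on the growth of the iterates, and under (ii) none on the computed residuals. The condition on $\mu$ is met by $\mu=\varepsilon^2$ if $\omega\kappa^2k^{3/2}\le1/\varepsilon$, and by $\mu=\varepsilon^6$ whenever $\kappa\le1/\varepsilon$. If $k^3\varepsilon$ is small, then $a\approx\|\mathbf A\|$. The factor $e^{-2\varphi}$ per pair of products is then essentially the classical Chebyshev factor for the interval $[\sigma,\|\mathbf A\|^2+\sigma]$.

Because there is only one perturbation, finitely many shifts determine the entire regularization path.

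**Corollary 7.2** *Let $0<\sigma_-<\sigma_+\le\|\mathbf A\|^2$. Divide $[\sigma_-,\sigma_+]$ into $\lceil\log_2(\sigma_+/\sigma_-)\rceil$ intervals whose endpoints have ratio at most two. In each interval, take as shifts the zeros of the Chebyshev polynomial of degree $J=\lceil\log(2/\varepsilon)\rceil$. Under the assumptions of Theorem 7.2, the piecewise polynomial interpolant $\mathbf x(\sigma)$ of the computed solutions satisfies*

$$\|\mathbf x(\sigma)-\tilde{\mathbf x}^\sigma\|\lesssim\varepsilon\|\tilde{\mathbf x}^\sigma\|\qquad\text{for all }\sigma\in[\sigma_-,\sigma_+].$$

*Proof.* Let $\psi$ be the Chebyshev polynomial of one of the intervals. For $\lambda\ge0$, interpolation of $\sigma\mapsto1/(\lambda+\sigma)$ has relative error

$$|\psi(\sigma)/\psi(-\lambda)|\le2(3+\sqrt8)^{-J}\le\varepsilon.$$

Expansion in eigenvectors of $(\mathbf A+\mathbf E)^T(\mathbf A+\mathbf E)$ gives the same bound for $\tilde{\mathbf x}^\sigma$. It also shows that $\|\tilde{\mathbf x}^\sigma\|$ varies by at most a factor two on the interval. The errors at the nodes are amplified by at most the Lebesgue constant, which is at most $1+\log J\le m$. □

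### 7.3 A comparison with the unmodified Lanczos method

Without consistent products, a single perturbation still exists if we give up symmetry and accept a term of second order. As in [7, Section 5], the next result considers only the errors of the Lanczos part.

**Proposition 7.1** *Let $\mathbf A$ be symmetric, and let unit vectors satisfy (14). There is a real matrix $\mathbf E$, not necessarily symmetric, with $\|\mathbf E\|\le\sqrt k\,\eta$ and the following property. For any $\sigma\in\mathbb C$ with $\delta\equiv\mathrm{dist}(-\sigma,\mathrm{spec}\,T_k)\ge16k\eta>0$, put $y=(T_k+\sigma I)^{-1}e_1$, $\mathbf x=\mathbf Vy$ and $\rho=-\beta_ky_k$. Then*

$$\|\mathbf v_1-(\mathbf A+\mathbf E+\sigma\mathbf I)\mathbf x\|\le2|\rho|+16k^{3/2}\eta^2\|\mathbf x\|/\delta .$$

*Proof.* Use the notation of Proposition 5.1, with $\mathbf F=[\mathbf f_1,\dots,\mathbf f_k]$ and $L=I+U^T$. By (16), $\|L^{-1}\mathbf V^T\|\le1$ and $\|L^{-1}\|\le2$. Take $\mathbf E=-\mathbf FL^{-1}\mathbf V^T$.

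Since $L^{-1}\mathbf V^T\mathbf x=y+L^{-1}Uy$, the residual equals $\rho\mathbf v_{k+1}+\mathbf FL^{-1}Uy$, and $\|y\|\le\|\mathbf x\|+2\|Uy\|$. From (14) and (15),

$$T_kU-UT_k=\beta_k\mathbf V^T\mathbf v_{k+1}e_k^T+\mathbf V^T\mathbf F-N.$$

Applying this to $y$ and using $Ue_1=0$ gives $\delta\|Uy\|\le\sqrt k\,|\rho|+4k\eta\|y\|$. Hence $\|Uy\|\le2(\sqrt k\,|\rho|+4k\eta\|\mathbf x\|)/\delta$. The claim follows from $\|\mathbf FL^{-1}\|\le2\sqrt k\,\eta$. □

To first order, the ordinary Lanczos method thus solves one nearby family, but possibly a nonsymmetric one. Proposition 2.2 exhibits the same loss of symmetry for the normal equations. Consistent products restore symmetry, and they replace the second-order term by one that is proportional to $\mu$.

## 8 Summary and outlook

Under the assumptions of Theorem 7.2, a multishift method with $O(m)$ long vectors computes, to working accuracy, the Tikhonov solutions of one nearby problem. The backward error grows at most linearly with the number of steps, and the remaining relative error depends on neither that number nor the conditioning. In the same error model, neither the classical multishift methods nor separate CGLS or LSQR solves have this property.

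The analysis has limits. The constants are worst-case polynomials in $n$ and $m$, and we report no numerical experiments. The undamped least squares problem is not covered. For real shifts in (1), Theorem 7.1 requires a margin of order $k^3\varepsilon\|\mathbf A\|$ from the spectral interval. We do not know whether the higher precision for the short vectors can be avoided.

Lemma 3.1 does not refer to the Lanczos recurrences. It may therefore be useful for other methods that keep few vectors, such as the multishift versions of Bi-CG and QMR, whose convergence would need a separate analysis.
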